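# Simultaneous Overflow in Feedforward Queueing Networks Is NP-Hard to Estimate for Every Nonexponential Service Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multilevel splitting can be inefficient for the probability that all the queues of a network are long at once. We ask whether any method can be efficient for this event as the network grows. Fix a distribution $G$ on $(0,\infty)$ with finite mean, and consider stable feedforward networks of $d$ single-server FIFO queues with Poisson arrivals, Bernoulli routing, and service law $G$. If $G$ is exponential, the steady-state probability $\gamma$ that every queue reaches its threshold is given by a product formula. We prove that for every other $G$, light-tailed or heavy-tailed, it is NP-hard to approximate $\gamma$ within a factor $e^{\delta d}$, where $\delta>0$ depends on $G$. This holds even when the degrees, the depth, and the thresholds are bounded by constants depending on $G$. Under the randomized gap exponential time hypothesis, it follows that no unbiased estimator is asymptotically optimal over these networks as their size increases. The proofs rest on overflow estimates whose error per station does not grow with the network.**

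***Index Terms*—Computational complexity, large deviations, multilevel splitting, queueing network, rare event, simulation.**

## I. Introduction

### A. Background and Summary

Simulation is most needed for models that have no analytical solution, so the search for a general-purpose rare event method has a long history. Multilevel splitting was a natural candidate. Glasserman, Heidelberger, Shahabuddin, and Zajic [16] showed that its efficiency depends on detailed knowledge of how the rare event occurs. Their counterexample concerns *simultaneous overflow*, the event $\{Q_i\ge kx_i\text{ for all }i\}$, in a tandem Jackson network. There splitting fails to be asymptotically optimal even with levels that follow the most likely path.

Later work explained how such failures can be repaired. Dean and Dupuis [12] obtained asymptotically optimal splitting schemes from suitable subsolutions of a Hamilton–Jacobi equation. Efficient splitting and importance sampling estimators are known for Jackson networks [6], [8], [14], and the variance of adaptive splitting has been analyzed in the small noise limit [9]. Large deviations of networks with general service times are studied in [21] and [23]. In all of this work the model is fixed while the event becomes rare, and the dependence of the total effort on the size of the model is left open. For expectations that do not involve rare events, that dependence can be nearly linear [7].

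This paper asks whether some method, with its design cost included, handles simultaneous overflow efficiently in large networks. We answer the question for every positive service time distribution with finite mean. The exponential distribution gives an easy problem. *Every other distribution gives a problem that is NP-hard, even if an error exponential in the number of stations is allowed.* Thus the product form used in [16] to analyze the counterexample marks the exact limit of tractability among service laws. The conclusion applies to splitting with any levels, to importance sampling, and to numerical methods.

The closest earlier result is that of Gamarnik [15], who proved that computing exact stationary probabilities and large deviations rates is undecidable for constrained random walks and for queues under generalized priority policies. His reduction programs a counter machine into the transition rules, and approximating a stationary probability remains decidable in his setting. Louth, Mitzenmacher, and Kelly [19] proved hardness results for loss networks, whose capacity constraints are already combinatorial. Our networks have one customer class, identical servers, no feedback, no blocking, and no control. The thresholds are constants, so the difficulty concerns the probability itself and requires no passage to a large-buffer limit.

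The reason for the dichotomy is as follows. In a stationary M/M/1 queue, past departures are independent of the present queue length. For other service laws, conditioning a queue to be long changes its output, and this changes the cost of overflow downstream. We use this effect to build small subnetworks that can overflow in two ways. When many of them are connected, the overflow probability encodes the best joint choice.

Section II states the main theorem. Section III treats heavy tails by encoding minimum vertex cover. (Discrete optimization problems are known to govern some heavy-tailed overflow asymptotics; see [5] and [10].) Section IV proves large deviations bounds for light tails that are uniform in the size of the network, and Section V uses them to encode maximum cut. The idea of reducing maximum cut through a component with two coexisting phases comes from work on spin systems, in particular that of Sly [24].

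### B. Framework and Notation

Let $V>0$ have distribution $G$, with time scaled so that $EV=1$. We call $G$ *light-tailed* if $M(s)=Ee^{sV}$ is finite for some $s>0$, and *heavy-tailed* otherwise.

A network has stations $1,\dots,d$, each with one FIFO server and unlimited waiting room. Station $i$ receives external Poisson arrivals at rate $\lambda_i\ge0$. A customer leaving $i$ joins $j$ with probability $P_{ij}$ and leaves the network with the remaining probability. All service times have law $G$, and all these primitives are independent. The graph of positive routing probabilities is acyclic, so we may speak of the children, descendants, and ancestors of a station.

Every traffic intensity $\rho_i$ is less than one. The network then has a steady state $\pi$, to which it converges when started empty [11]. We write $Q_i$ for the number of customers at $i$, including any in service.

An *instance* consists of a network with rational parameters and positive integer thresholds $b_i$, written in unary. The quantity to be estimated is
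$$\gamma=\pi(Q_i\ge b_i\text{ for all }i).$$
The law $G$ is fixed and is not part of the input. A family of instances is *bounded* if

- each station has a bounded number of ancestors and descendants; and
- all the $\lambda_i$, $P_{ij}$, and $b_i$ come from one finite set.

We use the following consequence of [1], [3], and [22]. There are constants $\Delta$ and $\eta_0>0$ such that, for graphs with $n$ vertices and degrees at most $\Delta$, it is NP-hard to compute the size of a maximum cut with additive error $\eta_0n$. The same holds for the size of a minimum vertex cover.

The randomized *gap exponential time hypothesis* (Gap-ETH) [13], [20] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c,\eta>0$, no randomized algorithm with running time $O(2^{cn})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\eta$ of the clauses. The reductions in [1] and [22] have linear size. Under Gap-ETH, therefore, there is a $c_0>0$ such that neither graph problem above can be solved with probability $2/3$ in time $O(e^{c_0n})$.

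## II. The Complexity of Simultaneous Overflow

*Theorem 1:* Let $G$ be a distribution on $(0,\infty)$ with mean one. If $G$ is exponential, then $\gamma$ can be computed in polynomial time. Otherwise there are a constant $\delta>0$ and a bounded family of instances, on which $\log(1/\gamma)=\Theta(d)$, with the following properties.

1) It is NP-hard to compute a number $\hat\gamma$ satisfying
$$e^{-\delta d}\gamma\le\hat\gamma\le e^{\delta d}\gamma. \tag{1}$$
2) Under Gap-ETH, no randomized algorithm with running time $O(e^{\delta d})$ achieves (1) with probability $2/3$ on every instance of the family.

*Remarks:* By Part 1, unless NP = RP, a randomized polynomial-time approximation scheme for $\gamma$ exists if and only if $G$ is exponential. Since $\log(1/\gamma)$ is of order $d$, even the logarithm of $\gamma$ is hard to find with small relative error. No smoothness or computability of $G$ is assumed, because the reduction uses only finitely many rational constants that depend on $G$.

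An unbiased estimator with expected effort $w$ is asymptotically optimal in the sense of [16] if $wE[\hat\gamma^2]=\gamma^{2-o(1)}$. Part 2 excludes this when the rarity comes from the size of the network.

*Corollary 1:* Assume Gap-ETH and let $G$ be nonexponential. There is a $c>0$ such that every randomized algorithm producing an unbiased estimate of $\gamma$ has
$$wE[\hat\gamma^2]>\gamma^{2-c}$$
on infinitely many instances of the family. Here $w\ge1$ is the expected running time, including any time spent choosing levels or a change of measure.

Both statements follow from the next result, whose proof occupies Sections III–V.

*Theorem 2:* Let $G$ be nonexponential. Let OPT denote the size of a minimum vertex cover if $G$ is heavy-tailed, and of a maximum cut if $G$ is light-tailed. For every $\Delta$ and $\eta>0$ there are constants $\alpha_0,\alpha_1$, and $\alpha_2\ne0$, and a polynomial-time map from graphs of degree at most $\Delta$ into a bounded family of instances, with the following property. A graph with $n$ vertices and $m$ edges yields an instance with $n\le d\le(\Delta+3)n$ and
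$$|\log\gamma-\alpha_0n-\alpha_1m-\alpha_2\,\mathrm{OPT}|\le\eta|\alpha_2|n. \tag{2}$$

*Proof of Theorem 1 and Corollary 1:* For exponential service, $\gamma=\prod_i\rho_i^{b_i}$, and the $\rho_i$ solve the linear traffic equations [18].

Otherwise apply Theorem 2 with $\eta=\eta_0/4$, and choose $\delta$ so that $\delta(\Delta+3)<\min(\eta|\alpha_2|,c_0)$. (For Part 1 the constraint involving $c_0$ is not needed.) By (2), a number satisfying (1) determines OPT within $2\eta n$. Using fixed rational approximations to the constants, we can compute OPT within $3\eta n$. This proves Parts 1 and 2.

Inequality (2) also gives $\gamma\ge e^{-Cd}$. In a bounded family, a positive fraction of the stations can be chosen so that no two share a station among themselves and their ancestors. Their queues are independent, and each is empty with probability bounded away from zero. Hence $\log(1/\gamma)=\Theta(d)$.

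Finally, suppose that $wE[\hat\gamma^2]\le\gamma^{2-c}$ on all but finitely many instances. Then $w$ and $E[\hat\gamma^2]/\gamma^2$ are both at most $B=\lceil e^{cCd}\rceil$. By Chebyshev's inequality, the average of $40B$ replications is within a factor two of $\gamma$ with probability at least $0.9$. By Markov's inequality, these replications take time at most $400B^2$ with probability at least $0.9$. For small $c$ this contradicts Part 2. □

## III. Heavy-Tailed Service Times

Given a graph of degree at most $\Delta$, we create a station for each vertex and a station for each edge.

- A vertex station has external arrival rate $\lambda<1$ and threshold $b$. It sends a departing customer to each incident edge with probability $a=1/(12\Delta)$.
- An edge station has no external arrivals and threshold one. Its customers leave the network after service.

The vertex stations are independent M/G/1 queues. Let $h(j)$ be the steady-state probability that one of them holds at least $j$ customers, and let $\tau$ be the size of a minimum vertex cover.

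*Theorem 3:* Let $G$ be heavy-tailed. There is a constant $C$, depending only on $G$ and $\Delta$, such that for every $\lambda\in(0,1)$ one can choose $b$, independently of the graph, for which
$$C^{-n}\lambda^\tau\le\frac{\gamma}{h(b)^n}\le C^n\lambda^\tau. \tag{3}$$

Taking $\lambda$ rational and small gives Theorem 2 for heavy tails, with $\alpha_2=\log\lambda$.

The meaning of (3) is simple. A vertex station with a long queue is usually held up by a long service and has released nobody for some time. With conditional probability of order $\lambda$, it is instead working off a backlog. An edge station is unlikely to be occupied unless one of its endpoints is in the second state. The vertices in that state must therefore form a cover.

*Proof:* We use the stationary network on the whole time axis and examine it at time zero. Recall the following properties of the M/G/1 queue [4]. Departures occur at rate $\lambda$. A typical departure leaves at least $j$ customers behind with probability $h(j)$. The subsequent arrivals and service times are independent of that number and of each other. The expected number of departures with a given property is $\lambda$ times the integral, over departure times, of the probability of that property for a typical departure.

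Number the departures from each vertex backward from time zero. Mark each with its destination and its service time there. These marks are i.i.d. at each vertex and independent of the vertex queues. Call an edge *slow* if, for some integer $j\ge s$, the last $3j$ departures from each of its two endpoints together bring it more than $j-1$ units of work. The mean of this work is $6aj\le j/2$.

Let $c>0$ be such that $P(V_1+\dots+V_{\lceil2t\rceil}\le t)\le e^{-ct}$ for all $t>0$. Such a $c$ exists by Chernoff's bound for the lower tail. By the strong law of large numbers we can fix $s\ge1$ so that
$$P(\text{an edge is slow})\le\lambda^2,\qquad 2\int_s^\infty e^{-ct/2}dt\le1.$$
Next fix $\theta>0$ so small that $e^\theta-1\le c/2$ and $\theta\Delta+s(e^\theta-1)\le\log2$.

The number left by a departure is at least the number of arrivals during its service, and the latter has no exponential moment. Thus $e^{\theta j}h(j)$ is unbounded and has arbitrarily late record values. Choose $b\ge1$ so that $b+\Delta$ is such a record. Then
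$$h(b-j)\le e^{\theta(j+\Delta)}h(b+\Delta),\qquad j\ge0. \tag{4}$$
In particular, $h(b)\le2h(b+\Delta)$ and $h(b)\ge e^{-\theta(b+\Delta)}$. Let $N(t)$ be Poisson with mean $\lambda t$. By the last inequality, we may take $b$ so large that $P(N(s)\ge b)\le\lambda h(b)$. From (4) we also have
$$Eh(b-N(t))\le h(b)\exp\{\theta\Delta+t(e^\theta-1)\}. \tag{5}$$

*Upper bound.* Call a vertex *active* if it has a departure in $(-s,0]$, or if a departure at some time $-t\le-s$ is followed by at least $2t$ more by time zero. We claim that
$$P(\text{active},\ Q(0)\ge b)\le4\lambda h(b). \tag{6}$$
There are three possibilities.

1) The last departure is at $-t\in(-s,0]$ and leaves the queue nonempty. The next service must exceed $t$, so by (5) the contribution is at most
$$\lambda\int_0^sP(V>t)\,Eh(b-N(t))\,dt\le2\lambda h(b).$$
2) The last departure is in $(-s,0]$ and leaves the queue empty. Then $b$ customers arrive in $(-s,0]$, which contributes at most $\lambda h(b)$.
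3) A departure at $-t\le-s$ is followed by at least $2t$ more. The next $\lceil2t\rceil$ services total at most $t$, so the contribution is at most
$$\lambda\int_s^\infty e^{-ct}\,Eh(b-N(t))\,dt\le\lambda h(b).$$

This proves (6).

An inactive vertex has at most $3t$ departures in $[-t,0]$, for every $t>0$. Suppose an edge with two inactive endpoints is occupied at time zero. Its busy period began at some time $-t\le-s$, and more than $t$ units of work arrived in $[-t,0]$. Taking $j=\lceil t\rceil$ shows that the edge is slow.

On the overflow event, let $U$ be the set of active vertices, and let $\mathcal M$ be a maximal matching among the edges not covered by $U$. The edges of $\mathcal M$ are slow. Their endpoints together with $U$ form a cover, so $|U|+2|\mathcal M|\ge\tau$. Disjoint edges are slow independently of one another and of the vertex queues. By (6), a specified pair $(U,\mathcal M)$ thus contributes at most
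$$h(b)^n(4\lambda)^{|U|}\lambda^{2|\mathcal M|}\le h(b)^n4^n\lambda^\tau.$$
There are at most $2^{n+m}$ pairs, and the upper bound follows.

*Lower bound.* Put $L=2\Delta+1$. At a given vertex, consider departures in $(-L,-L+1]$ that leave at least $b+\Delta$ customers and are followed by $\Delta$ services of length at most two and then one of length greater than $L$. Such a departure is followed by exactly $\Delta$ others up to time zero, so there is at most one. Its existence implies $Q(0)\ge b$ and has probability
$$\lambda h(b+\Delta)P(V\le2)^\Delta P(V>L).$$
With conditional probability at least $(aP(V>L))^\Delta$, the last $\Delta$ departures supply each incident edge with a customer whose service time exceeds $L$. All incident edges are then occupied at time zero.

The combined event has probability at least $c'\lambda h(b)$, where $c'>0$ depends only on $G$ and $\Delta$. Require it at each vertex of a minimum cover, and require $Q(0)\ge b$ at the other vertices. These requirements are independent, and together they imply simultaneous overflow. □

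## IV. Light-Tailed Service Times: Bounds Uniform in the Network Size

In this section and the next, $G$ is light-tailed and nonexponential.

### A. Preliminaries

Define $\psi$ near one by
$$M(-\psi(w))=1/w.$$
The function $\theta\mapsto\psi(e^\theta)$ is the familiar limiting cumulant generating function of a renewal process [17]. It is convex, since $\log M$ is convex and increasing. Also $\psi$ is analytic, $\psi(1)=0$, and $\psi'(1)=1$.

If $\psi''$ vanished identically, we would have $M(s)=1/(1-s)$ and $G$ would be exponential. Hence there is a $w_0<1$ such that
$$\psi''\text{ has a constant, nonzero sign on }[w_0,1). \tag{7}$$
We take $w_0$ so close to one that $M$ is finite beyond $\bar s=-\psi(w_0)$. Property (7) is our only use of nonexponentiality.

Let
$$\Lambda(p)=\lambda(e^p-1)+\psi(e^{-p}).$$
Then $\Lambda(0)=0$, $\Lambda'(0)=\lambda-1$, and $\Lambda''\ge\lambda$ for $p\ge0$. Fix a rational $\lambda<1$ so close to one that $\Lambda$ has a root $p_*>0$ with $e^{-p_*}>w_0$. Put $v=\Lambda'(p_*)>0$. Fix an interval $I=[p_-,p_+]$ with
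$$0<p_-<p_*<p_+,\qquad \Lambda'(p_-)>0,\qquad e^{-p_+}>w_0.$$

We consider networks in which every external arrival rate is $\lambda$, every station has at most $D$ ancestors and $D$ descendants, and the routing probabilities come from a fixed finite subset of $[0,a]$. The number $a$ is small. Constants in $O(a)$ depend only on $G,\lambda,I$, and $D$. Other constants in this section may also depend on the set of routing probabilities, but never on $d$ or on the scale $k$ introduced below.

For a vector $z$, write
$$w_i=1+\sum_jP_{ij}(z_j-1),\qquad \mathcal H(z)=\sum_i\big[\lambda(z_i-1)+\psi(w_i/z_i)\big].$$
All our vectors lie in $[1,e^{p_+}]^d$, so $1\le w_i=1+O(a)<e^{p_-}$.

Given a set $J$ of stations and $p\in I^d$, define $z$ recursively, children first, by
$$z_i=e^{p_i}\quad(i\in J),\qquad z_i=w_i\quad(i\notin J),$$
and put $H_J(p)=\mathcal H(z)$. Only ancestors of $J$ have $w_i\neq1$, so
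$$H_J(p)=\sum_{i\in J}\Lambda(p_i)+O(a|J|). \tag{8}$$
Define also, parents first,
$$r_i=\lambda+\sum_jq_jP_{ji},\qquad q_i=\begin{cases}\psi'(w_i/z_i)/z_i,&i\in J,\\ r_i,&i\notin J.\end{cases}$$
Since $dw_i=dz_i$ off $J$, we have
$$dH_J=\sum_i\big[\lambda\,dz_i+q_i\,dw_i-q_i(w_i/z_i)\,dz_i\big].$$
On substituting for $dw_i$, the coefficient of $dz_i$ vanishes for $i\notin J$. Thus
$$\frac{\partial H_J}{\partial p_i}=z_ir_i-w_iq_i=\Lambda'(p_i)+O(a)\quad(i\in J),\qquad \frac{\partial H_J}{\partial P_{ij}}=q_i(z_j-1). \tag{9}$$

Fix $x\in[1/2,3]^d$. For $T\in[0,\infty)^d$ let $J(t)=\{i:T_i>t\}$, and define
$$\Phi(T,p)=p\cdot x-\int_0^\infty H_{J(t)}(p)\,dt,\qquad F(T)=\max_{p\in I^d}\Phi(T,p).$$
One should think of $kT_i$ as the age of the busy period at station $i$ when $Q\ge kx$ is observed. The function $F$ is continuous. Since $\Lambda(p_-)<0$, (8) gives
$$F(T)\ge c_1\sum_iT_i, \tag{10}$$
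with $c_1>0$ independent of small $a$.

Call $T$ *regular* if
$$|x_i/T_i-v|\le\tfrac12\min\{v-\Lambda'(p_-),\ \Lambda'(p_+)-v\}\quad\text{for all }i.$$
By (9), $\partial\Phi/\partial p_i=x_i-T_i(\Lambda'(p_i)+O(a))$. For regular $T$ and small $a$, every maximizing $p$ is therefore interior to $I^d$.

*Theorem 4:* If $a$ is small enough, depending only on $G,\lambda,I$, and $D$, there is a constant $C$ such that for all $x\in[1/2,3]^d$, all $k\ge C$, and all regular $T$,
$$-kF(T)-Cdk^{2/3}\le\log\pi(Q\ge kx)\le-k\min F+Cd\log k. \tag{11}$$

The errors in (11) are $o(k)$ per station, whatever the number of stations. This will allow us to hold $k$ fixed while the network grows.

### B. The Upper Bound

Start the network empty at time $-t_0$, and set $Q=0$ before that time. Our bounds will not depend on $t_0$.

A *schedule* is a deterministic step function $z(t)$, $t\in\mathbb R$, with $1\le w_i(t)\le z_i(t)\le e^{p_+}$. Each coordinate has at most $m_0$ jumps, where $m_0$ is a constant, and equals one for $t>0$ and for all sufficiently negative $t$. Put $s_i(t)=-\psi(w_i(t)/z_i(t))\in[0,\bar s]$. Let $N_i$ count the service completions at $i$ within distance one of a jump of $z_i$.

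The following lemma is a time-dependent version of the exponential martingales used for such networks, for example in [21].

*Lemma 1:* For every schedule, $EW\le C^d$, where
$$\log W=\sum_i\left[\int\log z_i\,dQ_i+p_+N_i-\int\lambda(z_i-1)\,dt+\int s_i1_{\{Q_i>0\}}\,dt\right].$$

*Proof:* We factor $W$ according to the primitives. The external arrivals, with the terms $-\int\lambda(z_i-1)dt$, give the usual Poisson exponential martingales. A service at $i$ that starts at $t$, lasts $V$, and is followed by routing to $j$ contributes
$$\frac{z_j(t+V)}{w_i(t+V)}\,Y,\qquad Y=\frac{w_i(t+V)}{z_i(t+V)}\exp\left\{\int_t^{t+V}s_i(u)\,du+p_+\chi\right\}.$$
Here $z_j=1$ for an exit, and $\chi$ indicates that the completion is counted in $N_i$. The first factor has mean one over the routing decision.

Let $\mathcal B$ be the set of jump times of $z_i$ and $w_i$, which has bounded size. Choose $c>0$ with $M(\bar s+c)<\infty$, and let
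$$g(t)=\sum_{u\in\mathcal B}e^{-c|t-u|}.$$
If $t$ is farther than $V+1$ from $\mathcal B$, then $Y=e^{s_i(t)V}/M(s_i(t))$. The indicator of the opposite event is at most $e^{c(V+1)}g(t)$. In all cases $w_0\le Y\le e^{p_++\bar sV}$. Hence $EY\le1+C_1g(t)$.

We claim that for a large constant $B$ and all $t$,
$$E\left[Y\exp\left\{-B\int_t^{t+V}g(u)\,du\right\}\right]\le1. \tag{12}$$
Put $y=Be^{-c}g(t)$, so that $B\int_t^{t+V}g\ge y(V\wedge1)$. By dominated convergence there is a $y_0$ with
$$E\,e^{p_++\bar sV-y_0(V\wedge1)}\le1.$$
This gives (12) when $y\ge y_0$. When $y<y_0$, the discount reduces $EY$ by at least $w_0e^{-y_0}yE(V\wedge1)$, which is at least $C_1g(t)$ for large $B$. This proves (12).

Reveal each service time when the service starts, and each routing decision when it ends. The running product of all factors, with each $Y$ discounted as in (12), is a nonnegative supermartingale with initial value at most one. The service intervals at a station are disjoint, so its total discount is at least $\exp(-B\int_{\mathbb R}g)\ge1/C$. Evaluating the supermartingale at time one proves the lemma. □

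We now associate a schedule with every sample path on which $Q(0)\ge kx$. Call $(-l,-l+1]$ *slot* $l$, for $l\ge1$. The slot is *idle for $i$* if $Q_i$ vanishes somewhere in its closure. Let $l_i$ be the first such slot, let $T_i=l_i/k$, and let $p$ maximize $\Phi(T,\cdot)$, with ties broken by a fixed rule.

Working children first, define the value of $z_i$ on slot $l$ by
$$z_i[l]=\begin{cases}e^{p_i},&l\le l_i,\\ w_i[l],&l>l_i\text{ and slot }l-1\text{ is idle for }i,\\ z_i[l-1],&\text{otherwise.}\end{cases}$$
Induction from the children gives the following properties.

1) The sequence $z_i[l]$ is nonincreasing, is at least $w_i[l]$, and eventually equals one.
2) Apart from $e^{p_i}$, every value of $z_i$ is a value of $w_i$. The number of jumps is therefore bounded by a constant $m_0$ depending only on $D$.
3) All jumps of $z_i$ and $w_i$ have size at least a constant $c_2>0$, because the positive routing probabilities are bounded below. For $l>l_i$, the gap $y_i[l]=z_i[l]-w_i[l]$ is thus either zero or at least $c_2$, and it is $O(a)$.

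Summation by parts gives
$$\int\log z_i\,dQ_i=p_iQ_i(0)-\sum_l\log\frac{z_i[l]}{z_i[l+1]}\,Q_i(-l)\ge kp_ix_i-p_+N_i.$$
Indeed, a nonzero term in the sum requires slot $l$ to be idle, and then $Q_i(-l)$ is at most the number of completions in that slot.

Further, an idle slot on which $s_i>0$ produces a jump of $z_i$, so there are at most $m_0$ such slots. It follows that
$$\log W\ge kp\cdot x-\sum_l\mathcal H(z[l])-Cd.$$
By Lemma 1 and Markov's inequality, the probability that overflow occurs and yields specified $(l_i)$ and $z$ is at most
$$C^d\exp\Big\{-kp\cdot x+\sum_l\mathcal H(z[l])\Big\}. \tag{13}$$

Let $J_l=\{i:l_i\ge l\}$. With its coordinates in $J_l$ fixed, $z$ is an affine function of the gaps $y_i$, $i\notin J_l$. When these gaps vanish, $\mathcal H(z)=H_{J_l}(p)$. Increasing $y_i$ increases $z_i$ at unit rate and leaves $w_i$ unchanged. It changes the variables of the ancestors of $i$ at rate $O(a)$, and no others. For gaps of size $O(a)$ we thus have $\partial\mathcal H/\partial y_i=\lambda-1+O(a)$, and so
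$$\mathcal H(z[l])\le H_{J_l}(p)-\frac{1-\lambda}{2}\sum_{i\notin J_l}y_i[l].$$
Put $S_i=\{l>l_i:y_i[l]>0\}$. Since $\sum_lH_{J_l}(p)=k\int H_{J(t)}(p)\,dt$, the bound (13) is at most
$$C^d\exp\Big\{-kF(T)-c_3\sum_i|S_i|\Big\}$$
for a constant $c_3>0$.

Given $(l_i)$ and the schedules of the children of $i$, the set $S_i$ determines $z_i$. It is a union of intervals, each beginning at an index $l$ with $w_i[l]<w_i[l-1]$. There are boundedly many such indexes. Summing geometric series over the interval lengths, one station at a time, costs only another factor $C^d$. Therefore, using (10),
$$P(Q(0)\ge kx)\le C^d\sum_{(l_i)}e^{-kF(T)}\le C^de^{-(k-1)\min F}\Big(\sum_{l\ge1}e^{-c_1l/k}\Big)^d.$$
The last sum is at most $k/c_1$, and $\min F\le F(0)\le3p_+d$. Letting $t_0\to\infty$ proves the upper bound in (11). □

### C. The Lower Bound

We first show that
$$\pi(Q=0)\ge C^{-d}. \tag{14}$$
Start in steady state and switch off external arrivals. Let $B_i$ be the event that station $i$ is occupied after $L$ time units. It depends only on the subnetwork formed by $i$ and its ancestors. There are finitely many types of such subnetworks, so $P(B_i)\to0$ uniformly as $L\to\infty$.

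Each $B_i$ is independent of the collection of all the others, apart from at most $(D+1)^2$ of them. Fix $L$ so that $P(B_i)\le2^{-1-(D+1)^2}$. The Lovász local lemma [2, Ch. 5] then shows that no $B_i$ occurs with probability at least $2^{-d}$. Multiplying by the probability $e^{-\lambda Ld}$ of no external arrivals gives (14).

The rest is a change of measure along a fluid path, as in [16, Sec. V], carried out separately at each station. Let $T$ be regular and let $p$ be a maximizer. Since $p$ is interior, (9) gives
$$\int_0^{T_i}(z_ir_i-w_iq_i)\,dt=x_i, \tag{15}$$
where the integrand is evaluated at $(J(t),p)$. Let $\bar T$ be a constant exceeding every regular $T_i$.

Consider the fluid flow that starts empty at time $-\bar T$ and behaves as follows at time $-t$. Station $i$ receives external fluid at rate $\lambda z_i$, releases fluid at rate $w_iq_i$, and sends a fraction $P_{ij}z_j/w_i$ of it to $j$. Its total inflow is then $z_ir_i$. Before time $-T_i$, its inflow and outflow are equal and are $\lambda+O(a)<1$. Afterward its content increases, by (9), and reaches $x_i$ at time zero, by (15).

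Scale time and volume by $k$, and change the laws of the primitives as follows.

- External arrivals at $i$ have intensity $\lambda z_i$.
- The $l$th routing decision at $i$ has probabilities $P_{ij}z_j/w_i$.
- The $l$th service time at $i$ has law $e^{su}G(du)/M(s)$, with $s=-\psi(w_i/z_i)$.

In the last two items, the parameters are those in force when the fluid output of $i$ reaches $l$. Variables beyond the total fluid output keep their original laws. Differentiating $M(-\psi(w))=1/w$ shows that the new mean service time is $1/(w_iq_i)$ when $i\in J(t)$. It is one otherwise.

The primitives remain independent. The mean log-likelihood ratio accumulates at rate
$$\sum_i\Big[\lambda(z_i\log z_i-z_i+1)+\sum_jq_iP_{ij}z_j\log z_j-w_iq_i\log w_i+w_iq_i\log\frac{w_i}{z_i}-\psi\Big(\frac{w_i}{z_i}\Big)\Big],$$
which equals $\sum_{i\in J(t)}p_i(z_ir_i-w_iq_i)-H_{J(t)}(p)$. The parameters of each station change a bounded number of times. By (15), the total mean log-likelihood ratio is therefore $kF(T)+O(d)$.

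Let $E_i$ be the event that the following are all within $k^{2/3}$ of their new means: the external arrival counts of $i$, the partial sums of its first $Ck$ service times and routing indicators, and its log-likelihood ratio. Here $Ck$ exceeds the total fluid output by at least $k$. All variances are $O(k)$. By Kolmogorov's inequality, $E_i$ has new probability at least $1/2$ for large $k$. The $E_i$ are independent, so under the original law
$$P\Big(\bigcap_iE_i\Big)\ge\exp\{-kF(T)-Cdk^{2/3}\}. \tag{16}$$

We claim that on this event, starting empty, all arrival and departure counts stay within $O(k^{2/3})$ of the fluid counts. Argue parents first. The arrival counts at $i$ have the required accuracy by induction. All fluid rates into and out of a station are bounded above and away from zero, so its arrival epochs $t_j$ have the same accuracy. Its $l$th departure epoch is
$$\max_{j\le l}(t_j+V_j+\dots+V_l).$$
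The fluid departure epochs satisfy the corresponding identity. The maximum is attained at $j=l$ before time $-kT_i$, and afterward at the customer arriving at $-kT_i$. Hence the departure epochs, and then the departure and routing counts, are accurate to $O(k^{2/3})$. The constants are uniform because the number of ancestors is bounded.

It follows that $Q(0)\ge(k-Ck^{2/3})x$ on $\bigcap_iE_i$. Replace $k$ by $k+C'k^{2/3}$ with $C'$ large, and combine (14) and (16). This completes the proof of Theorem 4. □

## V. Light-Tailed Service Times: Competing Paths to Overflow

### A. A Network With Two Optimal Paths

We define a small network, called a *switch*, according to the sign in (7).

- *Case I* ($\psi''>0$): There are stations 1 and 2, with $P_{12}=a$ and $x=(1,\xi)$.
- *Case II* ($\psi''<0$): There are stations 0, 1, and 2, with $P_{01}=P_{02}=a$ and $x=(2,1,1)$.

For example, hyperexponential laws fall under Case I, and Erlang and deterministic laws under Case II.

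In both cases, filling queues 1 and 2 at the same time carries an extra cost. In Case I, filling queue 1 reduces the flow into queue 2. In Case II, the two queues compete for the output of a server that is costly to speed up. One queue should therefore start filling before the other, and the two orders can be made equally good.

*Lemma 2:* For all sufficiently small $a>0$, and a suitable $\xi=\xi(a)$ in Case I, the function $F$ of the switch has exactly two minimizers $T^+$ and $T^-$. Each has a unique maximizer $p^\pm$ of $\Phi(T^\pm,\cdot)$, and $p^+\ne p^-$. As $a\to0$,
$$\xi\to1,\qquad T_i^\pm-x_i/v\to0,\qquad p_i^\pm\to p_*,\qquad |p^+-p^-|=O(|T^+-T^-|). \tag{17}$$

*Proof:* At $a=0$,
$$F(T)=\sum_i\max_{p_i\in I}\,[p_ix_i-T_i\Lambda(p_i)].$$
The $i$th term is at least $p_*x_i$, with equality only if $T_i=x_i/v$. By continuity and (10), all minimizers for small $a$ lie within $o(1)$ of $x/v$, uniformly for $\xi$ near one.

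Choose a small closed ball $U$ about the value of $x/v$ for $\xi=1$. Then choose $\xi_0>0$ so that, whenever $|\xi-1|\le\xi_0$, the point $x/v$ is interior to $U$ and all points of $U$ are regular. In Case II we also require $T_0>\max(T_1,T_2)$ on $U$.

Let $K=\emptyset$ in Case I and $K=\{0\}$ in Case II. On $U$,
$$\Phi(T,p)=p\cdot x-T_0H_K-\sum_{i=1}^2T_i(H_{K\cup\{i\}}-H_K)-\kappa(p)\min(T_1,T_2), \tag{18}$$
where the term $T_0H_K$ is absent in Case I, and
$$\kappa=H_{K\cup\{1,2\}}-H_{K\cup\{1\}}-H_{K\cup\{2\}}+H_K.$$

We claim that $\kappa(p)<0$ when all $p_i$ are near $p_*$ and $a>0$ is small. Put $q_*=e^{-p_*}\psi'(e^{-p_*})$. The equation $\Lambda(p_*)=0$ says that the chord of $\psi$ over $[e^{-p_*},1]$ has slope $\lambda e^{p_*}$. Thus (7) gives
$$q_*<\lambda\ \text{ in Case I},\qquad q_*>\lambda\ \text{ in Case II}. \tag{19}$$
Write $u_i=a(e^{p_i}-1)$. In Case I,
$$\kappa=\psi((1+u_2)e^{-p_1})-\psi(e^{-p_1})-\lambda u_2=u_2(q_*-\lambda+o(1))<0.$$
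In Case II,
$$\kappa=f(u_1+u_2)-f(u_1)-f(u_2)+f(0),\qquad f(u)=\psi((1+u)e^{-p_0}),$$
which is negative by strict concavity. This proves the claim.

Let $U^+=U\cap\{T_1\ge T_2\}$ and $U^-=U\cap\{T_1\le T_2\}$. On each half, (18) is affine in $T$ and smooth in $(p,a)$. Its Hessian in $p$ is $-\mathrm{diag}(T_i\Lambda''(p_i))+O(a)$. The maximizer $p(T)$ is therefore unique. By the implicit function theorem it is smooth on each half, with derivatives bounded uniformly in small $a$. It is continuous across the diagonal, and hence uniformly Lipschitz on $U$. On each half the Hessian of $F$ is
$$\mathrm{diag}\left(\frac{\Lambda'(p_i)^2}{T_i\Lambda''(p_i)}\right)+O(a),$$
so $F$ is strictly convex there.

Put $\varphi=H_K-H_{K\cup\{1\}}$. By (18),
$$\frac{\partial F}{\partial T_1}=\varphi(p(T))\ \text{ on }U^+,\qquad \frac{\partial F}{\partial T_1}=\varphi(p(T))-\kappa(p(T))\ \text{ on }U^-. \tag{20}$$
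At a global minimizer, each $p_i(T)$ is $p_*+o(1)$, so $\kappa<0$ there. If the minimizer had $T_1=T_2$, its one-sided derivatives would satisfy $\varphi\ge0\ge\varphi-\kappa$, which is impossible. Thus no minimizer lies on the diagonal, and each half contains at most one.

In Case II, symmetry gives a minimizer in each half. In Case I, the difference $\min_{U^+}F-\min_{U^-}F$ is continuous in $\xi$. For small $a$ it is negative at $1-\xi_0$ and positive at $1+\xi_0$. Choose $\xi$ at which it vanishes. There are then minimizers on both sides of the diagonal within $o(1)$ of $(1,\xi)/v$, which forces $\xi\to1$. The rest of (17) follows from what has been shown.

Finally, (20) gives $\varphi(p^+)=0$ and $\varphi(p^-)=\kappa(p^-)<0$. Hence $p^+\ne p^-$. □

We identify the two states of a switch with $\sigma=\pm1$. Let $q_i^\sigma(t)$ and $z_i^\sigma(t)$ be the quantities of Section IV-A for $p^\sigma$ and $J^\sigma(t)=\{i:T_i^\sigma>t\}$.

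Suppose that station $o$ of one switch sends a small fraction of its customers to station $\iota$ of another. By (9), the resulting first-order reduction in cost is proportional to
$$\Gamma(\sigma,\sigma')=\int_0^\infty q_o^\sigma(t)\big(z_\iota^{\sigma'}(t)-1\big)\,dt.$$
The next lemma says that such a link can be made to favor opposite states.

*Lemma 3:* For small $a$, the stations $o$ and $\iota$ can be chosen so that
$$\Gamma(\sigma,\sigma')=\Gamma_0+\Gamma_1\sigma+\Gamma_2\sigma'-\beta\sigma\sigma',\qquad\beta>0.$$

*Proof:* Every function of two signs has this form, with
$$-4\beta=\int_0^\infty(q_o^+-q_o^-)(z_\iota^+-z_\iota^-)\,dt. \tag{21}$$
Let $\ell=\max_i|T_i^+-T_i^-|$, which is positive and tends to zero with $a$. In Case I, let $o=\iota$ be an index attaining this maximum. In Case II, take $o=1$ and $\iota=2$. Symmetry then gives $T_0^+=T_0^-$ and $T_1^\pm=T_2^\mp$, so $o$ again attains the maximum.

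As $a\to0$, the following hold uniformly in $t$. The value $q_o^\sigma(t)$ is $q_*+o(1)$ for $t<T_o^\sigma$ and $\lambda+o(1)$ otherwise. The value $z_\iota^\sigma(t)$ is $e^{p_*}+o(1)$ for $t<T_\iota^\sigma$ and $1+o(1)$ otherwise.

Between $T_o^+$ and $T_o^-$, the integrand in (21) is therefore $(q_*-\lambda)(e^{p_*}-1)+o(1)$ in Case I, and the negative of this in Case II. The other times at which $J^+(t)\ne J^-(t)$ have total length at most $\ell$, and there the integrand is $o(1)$. Where the two sets agree, each factor is $O(\ell)$ by (17), and the integrand vanishes outside a fixed bounded interval. Using (19), we obtain in both cases
$$4\beta=\big(|q_*-\lambda|(e^{p_*}-1)+o(1)\big)\ell>0.\qquad\square$$

### B. Encoding a Maximum Cut

We now prove Theorem 2 for light tails. Given a graph of degree at most $\Delta$, color its vertices greedily with $\Delta+1$ colors, and direct each edge toward its endpoint of higher color. Place a switch at every vertex. For each edge $u\to u'$, route customers from station $o$ of switch $u$ to station $\iota$ of switch $u'$ with probability $\epsilon$.

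The network is acyclic, and the numbers of ancestors and descendants are bounded by some $D=D(\Delta)$. Fix a rational $a$ small enough for Theorem 4 with this $D$ and for Lemmas 2 and 3. By (17), we may also require that $T^\pm$ satisfy the regularity inequalities strictly. The rational number $\epsilon\le a$ will be chosen next, and $k$ last.

We cancel the linear terms of $\Gamma$ by adjusting the thresholds. By Lemma 2, there is a station $j$ of the switch for which $p_j^\sigma=\bar p+\hat p\sigma$ with $\hat p\ne0$. In switch $u$, increase $x_j$ by $\epsilon\zeta_u$, where
$$\zeta_u=\frac{\Gamma_1\deg^{\rm out}(u)+\Gamma_2\deg^{\rm in}(u)}{\hat p}.$$

Let $\Phi_\epsilon$ and $F_\epsilon$ refer to the whole network, and let $\Phi$ and $F$ refer to an isolated switch with its original thresholds. Write $T_u,p_u$ for the variables of switch $u$, and $|T_u|$ for the sum of the coordinates of $T_u$. By (9) and Taylor's formula,
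$$\Phi_\epsilon(T,p)=\sum_u\Phi(T_u,p_u)+\epsilon R(T,p)+O\Big(\epsilon^2\sum_u|T_u|\Big), \tag{22}$$
where
$$R(T,p)=\sum_u\zeta_up_{u,j}-\sum_{u\to u'}\int_0^\infty q_o(t;T_u,p_u)\big(z_\iota(t;T_{u'},p_{u'})-1\big)\,dt.$$
The remainder is uniform in the graph. Indeed, $H_J$ has $O(|J|)$ nonzero summands, each with a bounded second derivative in $\epsilon$, and $\int|J(t)|\,dt=\sum_u|T_u|$.

Each term of $R$ is continuous in the variables of at most two switches. The vertex terms are bounded, and the term for $u\to u'$ is $O(|T_{u'}|)$.

Suppose that $(T_u,p_u)=(T^{\sigma_u},p^{\sigma_u})$ for every $u$. The choice of $\zeta_u$ cancels all terms of $R$ that are linear in $\sigma$. Let $\mathrm{cut}(\sigma)$ be the number of edges whose endpoints have opposite signs. Since $\sum_u\zeta_u$ is a constant multiple of $m$ and $\sum_{u\to u'}\sigma_u\sigma_{u'}=m-2\,\mathrm{cut}(\sigma)$, we find
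$$R=c_4m-2\beta\,\mathrm{cut}(\sigma) \tag{23}$$
for a constant $c_4$.

Put $F_*=F(T^\pm)$ and
$$\Psi=nF_*+\epsilon c_4m-2\epsilon\beta\,\mathrm{OPT}.$$
Let $T^*=(T^{\sigma_u})_u$ for a maximum cut $\sigma$. We claim that, as $\epsilon\to0$,
$$\Psi-o(\epsilon)n\le\min F_\epsilon\le F_\epsilon(T^*)\le\Psi+o(\epsilon)n, \tag{24}$$
uniformly over the graphs.

To prove this, fix $\omega>0$. Choose small disjoint neighborhoods of $(T^+,p^+)$ and $(T^-,p^-)$ within which each term of $R$ varies by at most $\omega$. Call a switch *good* if its variables lie in one of these neighborhoods, and *bad* otherwise.

For the last inequality in (24), take $T=T^*$ and any $p$. Every switch has $\Phi(T_u,p_u)\le F_*$. Since the maximizers $p^\pm$ are unique, a bad switch has $\Phi(T_u,p_u)\le F_*-c_\omega$ for some $c_\omega>0$. Its effect on $\epsilon R$ is $O(\epsilon)$, which is smaller than $c_\omega$ for small $\epsilon$. Hence (22) and (23) give
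$$\Phi_\epsilon(T^*,p)\le\Psi+O(\epsilon\omega+\epsilon^2)n.$$

For the first inequality, take any $T$, and let each $p_u$ maximize $\Phi(T_u,\cdot)$. This maximizer is continuous near $T^\pm$. By Lemma 2 and (10), a bad switch therefore has
$$F(T_u)\ge F_*+c'_\omega(1+|T_u|)$$
for some $c'_\omega>0$. Give each good switch the sign of its neighborhood, and each bad switch an arbitrary sign. The terms of $\epsilon R$ involving bad switches differ from their values at these signs by at most $O(\epsilon)\sum_{u\text{ bad}}(1+|T_u|)$ in total. The same bound covers the contribution of bad switches to the remainder in (22). For small $\epsilon$ their excess cost outweighs both. Since no cut exceeds OPT,
$$F_\epsilon(T)\ge\Phi_\epsilon(T,p)\ge\Psi-O(\epsilon\omega+\epsilon^2)n.$$
As $\omega$ was arbitrary, (24) follows.

Now fix $\epsilon$ so small that the errors in (24) are at most $\epsilon\beta\eta n$, the adjusted $x$ lies in $[1/2,3]^d$, and $T^*$ is regular. Then fix $k$ so large that the errors in (11) are at most $k\epsilon\beta\eta n$. This is possible because $d\le3n$. With $b_i=\lceil kx_i\rceil$, Theorem 4 gives
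$$|\log\gamma+k\Psi|\le2k\epsilon\beta\eta n.$$
This is (2) with $\alpha_2=2k\epsilon\beta$.

The only arrival rate is $\lambda$, and the only positive routing probabilities are $a$ and $\epsilon$. The thresholds are read from a finite table indexed by in-degree and out-degree. The instances thus form a bounded family and can be constructed in polynomial time. This completes the proof of Theorem 2. □

## VI. Concluding Remarks

The counterexample of [16] showed that one natural splitting scheme is inefficient for simultaneous overflow. In large networks the obstacle is shared by all algorithms, under the stated complexity assumptions. Among positive service laws with finite mean, it disappears only for the exponential law. Phase-type structure, bounded support, and closeness to the exponential law do not remove it.

The result is a worst-case statement as the number of stations grows. It is consistent with asymptotic optimality for a fixed network and growing thresholds, as in [12]. We have not estimated the constants, and $\delta$ may be very small and the thresholds very large. The proof also does not address tandem lines or the overflow of a single buffer. It would be useful to know which restrictions on the routing graph make simultaneous overflow tractable for general service times.
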